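# Dispatching Ideal Batteries on a Single Bus under Markov Load Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that economic dispatch with many storage devices is intractable even when the devices are ideal and there is no network. Take $n$ lossless batteries on one bus, with equal power ratings and evenly spaced capacities, and a net load driven by a time-dependent Markov chain with four states. With all numbers written in unary, it is PSPACE-hard to distinguish instances in which some policy always meets the load from instances in which every policy falls short by at least one unit with probability at least $1-2^{-n}$. The proof uses the power limits to turn the fleet into a memory, and cycles of surplus and deficit to read it.

We also show that a small allowance for throughput removes the barrier. Suppose the dispatch problem is concave, marginal prices are bounded by $L$, and the information process is finite and can be simulated from any history. Then a slope-based algorithm trails any policy by at most $\varepsilon L$ per unit of energy that policy moves, plus a prescribed tolerance. For fixed $\varepsilon$ it needs quasi-polynomially many simulations and dispatch solves, for any number of devices.

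---

We study what happens to stochastic economic dispatch when one aggregate storage device is replaced by the fleet it stands for. Nascimento and Powell (2012), henceforth N&P, analyze an approximate dynamic programming algorithm for periods linked by a scalar storage level. Concavity lets their algorithm handle very large decision vectors. It is natural to hope that concavity also permits an efficient, provably optimal method for many devices, at least for simple ones. We show that no such method exists unless PSPACE equals BPP, the class of problems solvable in randomized polynomial time.

Our setting is the basic problem of resource adequacy. In period $t$ an operator sees the state $W_t$ of a Markov chain, which determines the net load $D_t(W_t)$. The operator then changes the vector of storage levels by $u$. Surplus is curtailed for free, and load that is not met is lost. The least expected shortage satisfies

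$$
V_t(R,W_t)=\min_u\Big\{\Big(D_t(W_t)+\sum_k u_k\Big)^+ +\mathbb E\big[V_{t+1}(R+u,W_{t+1})\mid W_t\big]\Big\}, \tag{1}
$$

where $u$ respects the power and energy limits. The decisions are continuous, $V_t$ is convex in $R$, and in our instances the expectation has four terms. The only large dimension is the number of batteries.

When batteries cannot be recharged, a greedy rule is optimal: discharge first the units with the longest remaining duration (Evans et al. (2019)). Zachary et al. (2021) discuss the complications that recharging introduces. In practice, large fleets are handled by aggregation (Elsaadany and Almassalkhi (2026)), separable approximations (Salas and Powell (2018)) or cutting planes (Asamov and Powell (2018)). The general bounds for cutting planes are exponential in the number of devices (Lan (2022), Leclère (2026)). Liang et al. (2026) give regret bounds for pure exploitation, but need a tabular model or a suitable linear architecture.

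The earlier hardness results known to us draw on features that (1) lacks. Halman et al. (2018) prove #P-hardness for one storage device, with numbers encoded in binary. The PSPACE-hardness theorem of Dyer and Stougie (2006) lets decisions affect probabilities, and the #P-hardness of two-stage linear programs concerns very high accuracy (Hanasusanto et al. (2016)). Games against nature (Papadimitriou (1985)), their inapproximability (Condon et al. (1997)) and online matching (Papadimitriou et al. (2021)) involve discrete choices.

Our main result, Theorem 1, is that with unary data and a time-dependent four-state chain it is PSPACE-hard to tell a perfectly reliable fleet from one that almost certainly fails. The reduction starts from the interactive proof for PSPACE (Lund et al. (1992), Shamir (1992), Shen (1992)), linearized by state-action frequencies as in Manne (1960). We claim no novelty for that step. The new step shows that ideal batteries, driven by one scalar load, can enforce the resulting system of inequalities.

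Theorem 2 marks the limit of this obstruction. For concave contributions with bounded prices and a conditional simulator, a loss proportional to throughput can be achieved in quasi-polynomial time for fixed accuracy. The algorithm evaluates a gradient method only at the histories it needs, an idea due to Zhang and Jaillet (2025) and Cetin et al. (2025). Their losses scale with the horizon. We combine their idea with exponentiated gradients (Kivinen and Warmuth (1997), Ghai et al. (2020)) so that the loss scales with the energy moved, whatever the storage durations.

Section 1 states the model. Section 2 shows how a fleet acts as a memory, which is the core of the paper. Section 3 presents the algorithm. Section 4 proves both theorems, using four lemmas from the appendix, and Section 5 summarizes.

## 1 The model

There are $T$ periods and $n$ devices. Device $k$ has capacity $E_k$, power rating $P_k>0$ and a given initial level. The exogenous information $W_t$ takes finitely many values. After observing the history $h_t=(W_1,\ldots,W_t)$, the operator chooses $u_t\in\mathbb R^n$ subject to

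$$
|u_{tk}|\le P_k,\qquad R_{tk}=R_{t-1,k}+u_{tk}\in[0,E_k].
$$

The contribution $C_t(h_t,u_t)$ is concave in $u_t$. Typically it is the value of the period's dispatch program once the storage flows are fixed. A policy $\pi$ may use the whole history and may randomize. Its value and throughput are

$$
J(\pi)=\mathbb E\sum_t C_t(h_t,u_t),\qquad \Theta(\pi)=\mathbb E\sum_t\|u_t\|_1 .
$$

The *single-bus problem* is the following special case.

- Battery $k$ has $P_k=1$ and $E_k=2a_k$, where $a_k=kH$ for a positive integer $H$. All batteries start full.
- $W_t$ is a Markov chain on four states, with rational transition probabilities that may depend on $t$.
- The net load $D_t(W_t)$ is an integer in $[-n,n]$.
- The *shortage* in period $t$ is $(D_t(W_t)+\sum_k u_{tk})^+$, and the contribution is its negative.

All integers in an instance are written in unary. Table 1 compares the models.

| | N&P | Theorem 1 | Theorem 2 |
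|---|---|---|---|
| Storage | One device | $n$ ideal batteries | $n$ devices |
| Dispatch | Linear program | One power balance | Concave, bounded prices |
| Information | Small Markov chain | Four-state Markov chain | Any finite process, simulated |
| Conclusion | Asymptotic convergence | PSPACE-hardness | Finite loss bound |

*Table 1: The models and their results.*

## 2 The Fleet as a Memory

A *storage program* is a list of instructions acting on a vector $y\in\mathbb R_+^n$, whose coordinates we call cells. Initially $y=0$. At any moment a controller may add a nonnegative vector to $y$, and is charged the sum of its entries. Nothing can be subtracted. Write $y(i,j]=y_{i+1}+\cdots+y_j$. There are three instructions.

- **WRITE.** Up to one unit added at this instruction is free.
- **COIN.** A fair bit is drawn and shown to the controller. The next instruction is always a WRITE.
- **TEST$(i,j,c)$**, with integers $0\le i<j\le n$ and $c\ge1$. The controller is charged $(c-y(i,j])^+$.

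A test may be *conditional*, meaning that it is active only when the latest coin has a specified value. An inactive test costs nothing. Let $V$ denote the total charge. A controller is *clean* if it always adds exactly one unit at each WRITE, adds nothing at other moments, and incurs no charge.

**Proposition 1** *Consider a storage program with $N\ge2$ tests. Let $H$ exceed the number of WRITEs and every threshold $c$. In time polynomial in $n$, $H$ and the length of the program, one can construct a single-bus problem, called a cycle, with the following properties for any initial levels.*

*(i) A clean controller yields a policy with zero shortage.*

*(ii) Every policy yields a controller with $\mathbb E V\le 4N\,\mathbb E[\text{total shortage}]$.*

**Proof:** The four states are $0$, $1$, *test* and *done*. The chain starts in state $0$. The state *done* is absorbing and has zero load. The *main line* is the course of events in which the chain stays in $\{0,1\}$. We extend $a_k=kH$ to $k=0$ and $k=n+1$.

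*Preparation.* The cycle opens with a deterministic load that brings every battery to half charge. It imitates the demagnetization procedure for hysteresis models (Mayergoyz (1991)).

Consider a nominal fleet, with levels $\ell_k$, in which every battery moves at full rate in a prescribed direction until it is full or empty. In a charging period the load is $-n$. In a discharging period the load is the number of nominal batteries that are nonempty when the period begins. The nominal fleet therefore has no shortage.

First charge for $2a_n$ periods, which fills the nominal fleet. Then, for $k=n,\ldots,1$, discharge for $2a_k$ periods and charge for $a_k+a_{k-1}$ periods. Let a counter $z$ equal $a_n$ after the first stretch, and then rise by one in charging periods and fall by one in discharging periods. It visits

$$
a_n,\,-a_n,\,a_{n-1},\,-a_{n-1},\ldots,a_1,\,-a_1,\,0.
$$

After the discharge of length $2a_k$, battery $k$ is empty, so $\ell_k=a_k+z$. From then on $|z|\le a_k$, and this identity persists. The preparation thus ends with $\ell_k=a_k$ for all $k$.

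For an arbitrary policy, let $e_k=(R_k-\ell_k)^+$. These excesses vanish after the first stretch, and a charging stretch cannot increase them. Suppose battery $k$ delivers net energy $d_k\le\tau$ during a discharging stretch of length $\tau$. Its new excess satisfies

$$
e_k'\le e_k+\min(\ell_k,\tau)-d_k. \tag{2}
$$

Indeed, if $\ell_k\le\tau$, then $e_k'=R_k-d_k$. Otherwise $R_k-\ell_k$ increases by $\tau-d_k\ge0$. The total load of the stretch is $\sum_k\min(\ell_k,\tau)$, so by (2) the sum of the excesses grows by at most the shortage.

At the end of the preparation, the controller in (ii) sets $y=e$. Its charge is at most the shortage so far. Between instructions on the main line we will maintain

$$
R_k\le a_k+y_k. \tag{3}
$$

The policy in (i) follows the nominal fleet during the preparation, and then maintains (3) with equality. For a clean controller, $y_k\le H-1$.

*Writes and coins.* A WRITE takes two periods, with loads $-n$ and $n-1$. If a policy chooses $u$ and then $u'$, the controller adds $w_k=1+u_k'\ge0$ to cell $k$. Since $u_k+u_k'\le w_k$, inequality (3) is preserved. The charge $(\sum_k w_k-1)^+$ equals the shortage in the second period.

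Conversely, a clean addition $w$ is implemented by charging each battery by one unit and then discharging it by $1-w_k$. This is feasible because $y_k+1\le H\le a_k$.

An *idle pair* has loads $-n$ and $n$. The same reasoning applies, with no free unit. A COIN takes no time: a main-line state is redrawn uniformly from $\{0,1\}$ in the first period of the following WRITE.

*Tests.* For TEST$(i,j,c)$, put

$$
\tau=a_i+a_{j+1},\qquad \ell_k=\min(2a_k,\,a_k+a_i).
$$

The test has its own window, whose length is $a_i+\tau$ rounded up to an even number. If the test is active, a main-line state moves to *test* with probability $1/N$ in the first period of the window. Otherwise the state is unchanged, and the window is filled with idle pairs.

In state *test*, the load is $-n$ for $a_i$ periods. In the $s$th of the next $\tau$ periods it is

$$
\#\{k:\ell_k\ge s\}+1_{\{s>\tau-c\}}.
$$

Any remaining period has zero load, and after the window the chain moves to *done*.

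For $k\le j$ we have $\ell_k\le\tau-H<\tau-c$, while $\ell_k\ge\tau$ for $k>j$. Hence these $\tau$ loads are at most $n$, and their sum is

$$
\sum_{k\le j}\ell_k+(n-j)\tau+c. \tag{4}
$$

Under any policy, the charging periods leave $R_k\le\ell_k$ for $k\le i$, by the capacity limit. They leave $R_k\le\ell_k+y_k$ for $k>i$, by (3). Each battery $k>j$ can deliver at most $\tau$, by the power limit. Comparing with (4), the shortage is at least $(c-y(i,j])^+$, where $y$ is taken at the start of the window. In words, the surplus erases cells $1,\ldots,i$, and the power limit hides cells $j+1,\ldots,n$.

The policy in (i) charges at full rate and reaches these upper bounds exactly, since $a_i+y_k\le a_k$ for $k>i$. It then discharges battery $k$ at full rate for $\min(\ell_k,\tau)$ periods. During the last $c$ periods, batteries $i+1,\ldots,j$ are otherwise idle and together hold $y(i,j]\ge c$. They supply the extra unit in each period. This proves (i).

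For (ii), run the controller alongside the policy on the main line. Draw all coins, and any randomness of the policy, in advance. Given these draws, each period of the main line is reached with probability at least $(1-1/N)^N\ge1/4$. Each active test is carried out with probability at least $1/(4N)$. Every charge is bounded by the corresponding shortage, and (ii) follows. ∎

## 3 The Path-Slope Algorithm

We now return to the general model, under two assumptions.

**(A1)** For every history $h$ and every $u$ with $|u_k|\le P_k$, one dispatch solve returns a supergradient $\nabla C_t(h,u)$ with entries in $[-L,L]$. Capped prices for load shedding and curtailment are the usual source of such a bound.

**(A2)** Given any history of positive probability, a simulator returns an independent full path from the conditional distribution.

A *plan* assigns to each history a vector $u(h)$ within the power ratings, ignoring capacities. It is executed by clipping $R_{t-1,k}+u_k(h_t)$ to $[0,E_k]$. The executed flows $\tilde u_t$ also respect the ratings.

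Along a path, find the first period from $t$ onward in which device $k$ is clipped. Set $\sigma_{tk}=1$ if the device would have overflowed, and $\sigma_{tk}=-1$ if it would have gone below zero. Set $\sigma_{tk}=0$ if there is no such period.

Figure 1 gives the algorithm, with parameters $\varepsilon,\beta\in(0,1]$. Each vector $\theta^m(h)$ is computed when first needed and is then stored.

> **STEP 0:** Set $\Lambda=\ln(1+1/\beta)$, $K=\lceil36\Lambda/\varepsilon^2\rceil$, $\eta=\varepsilon/(18L)$ and $\kappa=\varepsilon L/2$. Let $\theta^1\equiv0$, and define
> $$u_k^m(h)=\beta P_k\,\mathrm{sign}(\theta_k^m(h))\big(e^{|\theta_k^m(h)|}-1\big).$$
>
> **STEP 1:** To compute $\theta^{m+1}(h)$ for a history $h$ of length $t$:
>
> **STEP 1a:** Simulate one full path through $h$.
>
> **STEP 1b:** Obtain $u^m$ recursively at the $T$ histories on this path, and compute $\sigma_t$.
>
> **STEP 1c:** Form the sample slope $s^m(h)=\nabla C_t(h,u^m(h))-L\sigma_t$.
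>
> **STEP 1d:** Let $\theta^{m+1}(h)$ be $\theta^m(h)+\eta\big(s^m(h)-\kappa\,\mathrm{sign}\,\theta^m(h)\big)$, clipped to $[-\Lambda,\Lambda]^n$.
>
> **STEP 2:** In each actual period $t$, execute $\bar u(h_t)=K^{-1}\sum_{m=1}^K u^m(h_t)$.

*Figure 1: The path-slope algorithm.*

## 4 Complexity Analysis

### 4.1 Outline of the Proofs

The hardness proof converts a quantified Boolean formula into a system of linear inequalities, the system into a storage program, and the program into a load process. Proposition 1 supplies the last conversion.

The middle conversion faces an obstacle. A test examines one interval, so it compares only two prefix sums of $y$, whereas our inequalities involve sums of variables. We overcome this by filling the same three cells twice. The middle cell cannot decrease between the two fills, and this gives an inequality among four prefix sums.

For the algorithm, we show that the total clipped energy is convex in the plan, with subgradient $\sigma$. The analysis then separates over histories and devices.

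### 4.2 Technical Elements

A *staged system* has independent fair bits $\xi_1,\ldots,\xi_S$ and finitely many nonnegative variables. Each variable has a stage in $\{0,\ldots,S\}$, and every stage contains a variable. The variables also carry a linear order, which need not agree with the stages. Each inequality has the form

$$
\sum_{v\in O}v\ \ge\ \sum_{v\in I}v+b, \tag{5}
$$

where $b$ is an integer and every *input* in $I$ precedes every *output* in $O$. One of the two sets may be empty. The stage of an inequality is the largest stage of its variables. An inequality of stage $l\ge1$ may be conditional, that is, active only for a specified value of $\xi_l$.

An *assignment* makes each variable of stage $l$ a nonnegative function of $\xi_1,\ldots,\xi_l$. Its *defect* $\Delta$ is the sum of the violations of the active inequalities. The system is *short* if $|I|,|O|\le2$ throughout.

### 4.3 Hardness of the single-bus problem

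The first two lemmas carry out the remaining conversions.

**Lemma 1** *From a quantified Boolean formula one can compute, in polynomial time, a short staged system and polynomially bounded positive integers $U,\Gamma$, with $|b|\le U$ in every inequality, such that:*

*(i) if the formula is true, some assignment with values in $[0,U]$ always has $\Delta=0$;*

*(ii) if it is false, every assignment has $\mathbb E\Delta\ge1/\Gamma$.*

**Lemma 2** *Consider a short staged system with $G$ inequalities and $|b|\le U$. In time polynomial in its size and $U$, one can compute a storage program with polynomially bounded thresholds such that:*

*(i) an assignment in $[0,U]$ with zero defect yields a clean controller;*

*(ii) every deterministic controller yields an assignment with $\Delta\le12GV$ for all outcomes of the coins.*

**Theorem 1** *For the single-bus problem of Section 1, it is PSPACE-hard to distinguish the following cases.*

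*(a) Some policy has zero total shortage with probability one.*

*(b) Under every policy, the total shortage is at least one with probability at least $1-2^{-n}$.*

*The two cases can be distinguished in polynomial space.*

**Proof:** Deciding the truth of a quantified Boolean formula with a 3-CNF matrix is PSPACE-complete (Stockmeyer and Meyer (1973)). Apply Lemma 1, Lemma 2 and Proposition 1 to such a formula. This gives a cycle of polynomial length $T_0$.

If the formula is true, the cycle can be served without shortage from any initial levels. If it is false, every controller has $\mathbb EV\ge1/(12G\Gamma)$; for a randomized controller, condition on its randomness. Every policy then has expected shortage at least

$$
\alpha=\frac1{48NG\Gamma},
$$

again from any initial levels. The shortage in one cycle never exceeds $C=2nT_0$.

Concatenate $M'=\lceil8nC^2/\alpha^2\rceil$ cycles, resetting the chain to state $0$ at the start of each. A true formula gives case (a). For a false formula, each cycle has expected shortage at least $\alpha$ conditional on all earlier cycles. By the Azuma–Hoeffding inequality, the total shortage is below $M'\alpha/2$ with probability at most

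$$
\exp\big(-M'\alpha^2/(8C^2)\big)\le 2^{-n}.
$$

Since $M'\alpha/2\ge1$, case (b) holds.

For the last assertion, round the levels of any policy down to multiples of $1/(4nT)$. This preserves the power and energy limits and increases the total shortage by at most $1/4$. The optimal expected shortage on this grid is thus at most $1/4$ in case (a), and at least $1/2$ in case (b). Depth-first evaluation of (1) on the grid takes polynomial space. ∎

**Corollary 1** *Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no randomized polynomial-time dispatch algorithm for the single-bus problem guarantees expected shortage at most $\rho\cdot\mathrm{OPT}+1/3$. Here $\mathrm{OPT}$ is the least expected shortage, and $\rho$ may be any finite function of the instance.*

**Proof:** Simulate the algorithm once. In case (a), its shortage is below one with probability at least $2/3$, by Markov's inequality. In case (b), this probability is at most $2^{-n}\le1/2$. ∎

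The policy constructed for case (a) never charges one battery while discharging another. The hardness result therefore also holds when such transfers are prohibited. Some dependence in the load is essential for this gap. With independent loads, case (a) holds exactly when the sequence of largest possible loads can be served, which is a linear programming question.

### 4.4 Near-Optimality of the Decisions

On a fixed path, let $\Phi(u)=\sum_t\|u_t-\tilde u_t\|_1$ be the total clipped energy.

**Lemma 3** *If $\sigma$ is computed from $u$, then every sequence $u'$ satisfies*

$$
\Phi(u')\ge\Phi(u)+\sum_t\sigma_t\cdot(u_t'-u_t).
$$

*In particular, $\Phi$ is convex.*

**Lemma 4** *For every history $h$, device $k$ and number $x\in[-P_k,P_k]$, the updates in Figure 1 satisfy*

$$
\frac1K\sum_{m=1}^K s_k^m(h)\big(x-u_k^m(h)\big)\le\varepsilon L\big(|x|+\beta P_k\big).
$$

**Theorem 2** *Assume (A1) and (A2). The path-slope algorithm defines a feasible policy $\hat\pi$ such that, for every policy $\pi$,*

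$$
J(\hat\pi)\ \ge\ J(\pi)-\varepsilon L\Big(\Theta(\pi)+\beta T\sum_kP_k\Big).
$$

*Over the whole horizon it performs STEP 1 at most $(T+1)^K$ times, where $K=\lceil36\varepsilon^{-2}\ln(1+1/\beta)\rceil$. Each performance uses one simulation, one dispatch solve and $O(nT)$ other elementary operations.*

**Proof:** Draw the paths of STEP 1a in advance, independently for every $m\le K$ and every $h$. This does not change the distribution of the policy, and it makes each $u^m$ a plan defined on all histories. For a plan $u$, let

$$
F(u)=\mathbb E\Big[\sum_tC_t(h_t,u(h_t))-L\Phi(u)\Big],
$$

where the expectation is over the actual path.

By Lemma 3, $F$ is concave. By (A1), each $C_t$ is $L$-Lipschitz in the $\ell_1$ norm, so executing $u$ earns at least $F(u)$. After conditioning on its randomness, $\pi$ is a plan $u^\pi$ that is never clipped. Hence $F(u^\pi)=J(\pi)$.

The paths drawn in round $m$ are independent of $u^m$. Concavity of $C_t$ and Lemma 3 therefore give

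$$
J(\pi)-\mathbb EF(u^m)\le\sum_h\mathbb P(h)\,\mathbb E\big[s^m(h)\cdot(u^\pi(h)-u^m(h))\big].
$$

The sum runs over histories of all lengths, so $\sum_h\mathbb P(h)=T$. Average over $m$, apply Lemma 4, and use $F(\bar u)\ge K^{-1}\sum_mF(u^m)$. This proves the bound.

The algorithm needs $\theta^K$ at $T$ histories. Each value of $\theta^{m+1}$ needs $\theta^m$ at $T$ histories, including its own. STEP 1 is thus performed at most $T+\cdots+T^{K-1}\le(T+1)^K$ times. ∎

For fixed $\varepsilon$ and $\beta$, the work is polynomial. For a tolerance $\delta>0$, take $\beta=\min\{1,\delta/(LT\sum_kP_k)\}$. The algorithm then comes within $\delta$ of every policy that must pay a fee of $\varepsilon L$ per unit of throughput. For fixed $\varepsilon$, its work is quasi-polynomial in $T$ and $L\sum_kP_k/\delta$.

The work cannot also be made polynomial in $1/\varepsilon$ unless $\mathrm{PSPACE}=\mathrm{BPP}$. In the single-bus problem $L=1$ and $\Theta(\pi)\le nT$. Taking $\beta=1$ and $\varepsilon=1/(6nT)$ would then contradict Corollary 1.

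## 5 Summary

Replacing a fleet by one aggregate device conceals a PSPACE-hard control problem. The difficulty is already present for lossless batteries of equal power on one bus, with a time-dependent four-state load process. It arises from their different durations. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time method can guarantee a finite approximation ratio for unserved energy in this model, whatever value function approximation it uses.

The hard instances have many distinct durations, and their shortage is only an inverse-polynomial fraction of the energy served. Theorem 2 explains the second feature: with bounded prices and a conditional simulator, a loss equal to any fixed fraction of throughput is attainable in quasi-polynomial time. Its exponent is too large for practical use, and we do not know the best dependence on $\varepsilon$.

## Appendix

### Notation

- $y$ and $V$: the cells of a storage program and the total charge.
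- $\Delta$: the defect of an assignment.
- $U$ and $G$: the range of the intended assignment and the number of inequalities.
- $\tilde u$, $\Phi$ and $\sigma$: the executed flows, the clipped energy and its subgradient.

Other symbols introduced below are local to their proofs.

### Proof of Lemma 1

*Arithmetization.* We follow Shen (1992). Write the formula as $Q_1x_1\cdots Q_\nu x_\nu\,\varphi$, where $\varphi$ has $\mu$ clauses, each on at most three distinct variables. We may assume that each variable occurs in at most three clauses. To arrange this, replace its occurrences by new innermost existential variables, and tie them to it by a cycle of implications.

Form the list of operators

$$
Q_1,\ L_1,\ Q_2,\ L_1,L_2,\ \ldots,\ Q_\nu,\ L_1,\ldots,L_\nu,
$$

where $L_i$ linearizes in variable $i$. Let $M$ be the length of the list, and let $i(j)$ be the variable on which operator $j$ acts. Work in a field $\mathbb F$ of size $q=2^d$, with $6M\le q<12M$. Define

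$$
\psi_j(s,a,a')=
\begin{cases}
aa' & \text{for a universal quantifier},\\
a+a'-aa' & \text{for an existential quantifier},\\
(1-s)a+sa' & \text{for a linearization}.
\end{cases}
$$

Let $f_c$ be the multilinear polynomial of clause $c$. Put $F_M=\prod_cf_c$ and

$$
F_{j-1}(z)=\psi_j\big(z_{i(j)},\,F_j|_{z_{i(j)}=0},\,F_j|_{z_{i(j)}=1}\big).
$$

Linearization preserves values at Boolean points, so $F_0$ is the truth value of the formula. Each quantifier is applied to a multilinear polynomial, so every $F_j$ has degree at most three in each variable.

Use $dM$ coins. Their $j$th group of $d$ encodes a uniform element $r_j\in\mathbb F$. Set $r_0=0$ and $z^0=0$, and obtain $z^j$ from $z^{j-1}$ by replacing coordinate $i(j)$ with $r_j$. Let $A_j=F_j(z^j)$.

Let $g_j^*$ be $F_j$ as a polynomial in variable $i(j)$, with the other coordinates fixed as in $z^{j-1}$. It has degree at most three and depends only on $r_1,\ldots,r_{j-1}$. Moreover,

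$$
A_{j-1}=\psi_j\big(z^{j-1}_{i(j)},g_j^*(0),g_j^*(1)\big),\qquad A_j=g_j^*(r_j). \tag{6}
$$

*The system.* Below, $a,a',s$ range over $\mathbb F$, $e$ over $\{0,1\}$, and $g$ over the $q^4$ polynomials of degree at most three. Each variable is intended to be the indicator of an event.

| Variable | Stage | Event |
|---|---|---|
| $B_{l,e}$, for $1\le l\le dM$ | $l$ | $\xi_l=e$ |
| $Z_{j,s}$, for $0\le j\le M$ | $dj$ | $r_j=s$ |
| $\Pi_{c,a}$, for $0\le c\le\mu$ | $dM$ | $\prod_{c'\le c}f_{c'}(z^M)=a$ |
| $Y_{j,a}$, for $0\le j\le M$ | $dj$ | $A_j=a$ |
| $X_{j,g}$, for $1\le j\le M$ | $d(j-1)$ | $g_j^*=g$ |

Order the groups as $B,Z,\Pi_0,\ldots,\Pi_\mu,Y_0,X_1,Y_1,\ldots,X_M,Y_M$. Each coordinate $z_i^j$ equals $r_l$ for an index $l$ known in advance, and we write $Z[j,i,s]$ for the corresponding $Z_{l,s}$.

Require $B_{l,e}\ge1$ when $\xi_l=e$. These are the only conditional inequalities. Require also that $Z_{0,0}$, $\Pi_{0,1}$ and $Y_{0,1}$ each be at least one. For $j\ge1$, require $Z_{j,s}$ to be at least $1-d$ plus the sum of the $d$ variables $B_{l,e}$ that spell out $r_j=s$. Finally, impose

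$$
\sum_{g:\ \psi_j(s,g(0),g(1))=a}X_{j,g}\ \ge\ Y_{j-1,a}+Z[j-1,i(j),s]-1, \tag{7}
$$

$$
Y_{j,a}\ \ge\sum_{g:\ g(s)=a}X_{j,g}+Z_{j,s}-1, \tag{8}
$$

$$
\Pi_{c,\,af_c(\mathbf s)}\ \ge\ \Pi_{c-1,a}+\sum_{i\in c}\big(Z[M,i,s_i]-1\big), \tag{9}
$$

$$
0\ \ge\ Y_{M,a}+\Pi_{\mu,a'}-1\qquad(a\ne a'). \tag{10}
$$

In (9), $\mathbf s=(s_i)$ ranges over all field values for the variables of clause $c$. The system has polynomial size and has the form (5).

*A true formula.* Give each variable its intended indicator value. The inequalities before (7) then hold, using $A_0=1$. In (7)–(9), the right side is positive only when it equals one. In that case the left side equals one, by (6) or by the definition of $\Pi$. Inequality (10) holds because $A_M=\prod_cf_c(z^M)$.

*A false formula.* Take any assignment. Define the masses on incorrect values and incorrect polynomials by

$$
\bar Y_j=\sum_{a\ne A_j}Y_{j,a},\qquad \bar X_j=\sum_{g\ne g_j^*}X_{j,g}.
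$$

Since $A_0=0$, we have $\bar Y_0\ge1-\Delta$. Adding the inequalities for the relevant bits gives $Z_{j,r_j}\ge1-\Delta$.

Sum (7) over $a\ne A_{j-1}$, with $s=z^{j-1}_{i(j)}$. The sets of polynomials on the left are disjoint, and by (6) none contains $g_j^*$. Thus

$$
\bar X_j\ge\bar Y_{j-1}-2q\Delta.
$$

Summing (8) over $a\ne A_j$, with $s=r_j$, gives

$$
\bar Y_j\ge\sum_{g:\ g(r_j)\ne g_j^*(r_j)}X_{j,g}-2q\Delta.
$$

The values $X_{j,g}$ and the polynomial $g_j^*$ are fixed before $r_j$ is drawn. Distinct polynomials of degree at most three agree at no more than three points. Therefore

$$
\mathbb E\bar Y_j\ge(1-3/q)\,\mathbb E\bar Y_{j-1}-4q\,\mathbb E\Delta.
$$

As $q\ge6M$, iterating yields $\mathbb E\bar Y_M\ge\frac12-(1+4qM)\mathbb E\Delta$.

On the other hand, applying (9) along the correct partial products gives $\Pi_{\mu,A_M}\ge1-(1+4\mu)\Delta$. By (10), $\bar Y_M\le q(4\mu+2)\Delta$. Hence $\mathbb E\Delta\ge1/\Gamma$, with

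$$
\Gamma=2\big(1+4qM+q(4\mu+2)\big).
$$

*Shortening.* Consider an inequality (5) that is not short, with inputs $v_1,\ldots,v_p$ and outputs $w_1,\ldots,w_{p'}$. It is unconditional. Introduce variables $c_1,\ldots,c_p,c_0',\ldots,c_{p'}'$ at its stage, and place them in this order between its inputs and outputs. With $c_0=0$, replace it by

$$
c_i\ge c_{i-1}+v_i\ \ (1\le i\le p),\qquad c_0'\ge c_p+b,
$$

$$
c_i'+w_i\ge c_{i-1}'\ \ (1\le i\le p'),\qquad 0\ge c_{p'}'.
$$

These inequalities are short and add up to the original one. Their total violation is therefore at least its violation, which preserves (ii).

If the original inequality holds, choose $c_i=v_1+\cdots+v_i$ and $c_i'=(c_p+b-w_1-\cdots-w_i)^+$. These values satisfy the new inequalities, and for indicator inputs they are at most $p+|b|$. Taking $U$ to be one more than the largest $|I|+|b|$ in the original system preserves (i). ∎

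### Proof of Lemma 2

*Layout.* Divide the cells into consecutive blocks. Each variable receives a *register* of two cells, and the registers follow the order of the variables. Each inequality receives a *gate* of three cells, placed after its inputs and before its outputs. Add an empty block at each end.

A *reading* of a block is the sum of an initial segment of its cells. A register is read at its first cell. A gate has readings $S_1$ and $S_2$, the sums of its first one and first two cells. The empty blocks have reading zero. The first stands for any missing input, and the last for any missing output.

*Filling and comparing.* To *fill* a block with $m$ units, issue $m$ WRITEs and raise the block's *quota*, initially zero, by $m$. Then test that the sum of its cells is at least its quota.

Now let $S=y(p,i]$ and $S'=y(p',j]$ be readings of an earlier and a later block, which begin just after cells $p$ and $p'$. We have

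$$
y(i,j]=y(p,p']+S'-S. \tag{11}
$$

Let $Q$ be the current total quota of the blocks making up $(p,p']$. The *comparison* $S'\ge S+b'$ is the instruction TEST$(i,j,Q+b')$. We omit it when $Q+b'\le0$, since $y(i,j]\ge Q+b'$ is then automatic. If every block holds exactly its quota, (11) shows that the test is passed exactly when $S'\ge S+b'$.

*The program.* Process the stages in order, opening each positive stage with a COIN. First fill the register of each variable of that stage with $U$ units. Then, for each inequality $x_1+x_2\ge z_1+z_2+b$ of that stage, do the following.

1. Fill its gate with $2U$ units.
2. Compare $S_2\ge z_1+U$, and then $x_1\ge S_1$.
3. Fill the gate with $2U$ more units.
4. Compare $S_1'\ge z_2+U$, and then $x_2\ge S_2'+b-2U$.

Primes mark readings taken in step 4. If the inequality is conditional, its last comparison carries the same condition. The program and its thresholds have polynomial size.

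*Proof of (i).* Fill the register of $v$ with $(v,U-v)$. In step 1, add

$$
(x_1,\ U+z_1-x_1,\ U-z_1)
$$

to the gate. In step 3, add

$$
(U+z_2-x_1,\ 0,\ U-z_2+x_1).
$$

Both vectors are nonnegative and sum to $2U$. Spread each fill evenly over its WRITEs. After every fill, all blocks hold exactly their quotas. The first three comparisons hold with equality. Since $S_2'=2U+z_1+z_2-x_1$, the fourth is the given inequality. The controller is therefore clean.

*Proof of (ii).* Fix the coins, and consider a moment at which no fill is unfinished. Cells never decrease, so each block holds at least its quota minus the charge of its latest fill test. The sum of all cells is at most the sum of all quotas plus the charges for additions. Applying the first fact to a union of blocks and to its complement, we find that every union of blocks holds its total quota to within $V$. By (11), each active comparison holds to within $2V$.

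Assign to each variable the reading of its register at the end of its fill. This value is nonnegative and depends only on the coins up to its stage. Afterwards the register's total can rise by at most $2V$. Every later reading of it therefore lies between the assigned value and that value plus $2V$.

Add the four comparisons of an active inequality. They contribute an error of at most $8V$, and the two output readings contribute at most $4V$. For the assigned values we obtain

$$
x_1+x_2\ \ge\ z_1+z_2+b+(S_2'-S_1')-(S_2-S_1)-12V.
$$

In step 2, $S_2$ is read before $S_1$. Thus $S_2-S_1$ is at most the content of the middle cell when $S_2$ is read. In step 4, $S_1'$ is read before $S_2'$. Thus $S_2'-S_1'$ is at least the content of the middle cell when $S_2'$ is read. That cell cannot decrease, so $S_2'-S_1'\ge S_2-S_1$.

Each active inequality is therefore violated by at most $12V$, and $\Delta\le12GV$. ∎

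### Proof of Lemma 3

It suffices to treat one device. Let $R$ and $R'$ be the levels produced by executing $u$ and $u'$, and put $\sigma_{T+1}=0$. The difference $\sigma_t-\sigma_{t+1}$ is positive only when $R_t$ is at capacity, and negative only when $R_t=0$. Summation by parts gives

$$
\sum_t\sigma_t(\tilde u_t-\tilde u_t')=\sum_t(\sigma_t-\sigma_{t+1})(R_t-R_t')\ge0.
$$

Also, $\Phi(u)=\sum_t\sigma_t(u_t-\tilde u_t)$ and $|\sigma_t|\le1$. Consequently,

$$
\Phi(u')\ge\sum_t\sigma_t(u_t'-\tilde u_t')\ge\sum_t\sigma_t(u_t'-\tilde u_t)=\Phi(u)+\sum_t\sigma_t(u_t'-u_t).
$$

A function with a subgradient at every point is convex. ∎

### Proof of Lemma 4

Suppress $h$ and $k$. Put $b=\beta P_k$ and $\phi(\theta)=b(e^{|\theta|}-1-|\theta|)$. Then $u^m=\phi'(\theta^m)$ and $\phi''(\theta^m)=|u^m|+b$. Choose $\theta^*\in[-\Lambda,\Lambda]$ with $\phi'(\theta^*)=x$, and define

$$
\Psi(\theta)=\phi(\theta)-\phi(\theta^*)-x(\theta-\theta^*).
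$$

This function is convex, with minimum zero at $\theta^*$. Clipping to $[-\Lambda,\Lambda]$ does not increase it, and $\Psi(0)\le|x|\Lambda$.

Let $\gamma^m=s^m-\kappa\,\mathrm{sign}\,u^m$. We have $|\gamma^m|\le3L$ and $\eta|\gamma^m|\le1/6$. Along one update, $\phi''$ grows by a factor of at most $e^{1/6}<2$. Taylor's theorem gives

$$
\Psi(\theta^{m+1})\le\Psi(\theta^m)+\eta\gamma^m(u^m-x)+9\eta^2L^2(|u^m|+b).
$$

Since $9\eta L^2=\kappa$, summing over $m$ yields

$$
\sum_{m=1}^K\gamma^m(x-u^m)\le\frac{|x|\Lambda}{\eta}+\kappa\sum_{m=1}^K(|u^m|+b).
$$

Furthermore, $s^m(x-u^m)\le\gamma^m(x-u^m)+\kappa|x|-\kappa|u^m|$. The terms in $|u^m|$ cancel, leaving

$$
\frac1K\sum_{m=1}^Ks^m(x-u^m)\le\frac{|x|\Lambda}{\eta K}+\kappa(|x|+b)\le\varepsilon L(|x|+b).\qquad ∎
$$
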